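# A Short Proof of the Pessimistic Limits of Margin-based Losses in Semi-supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a semi-supervised classifier must do at least as well as the supervised one, however the unlabeled objects turn out to be labeled. Krijthe and Loog showed that, for decreasing margin-based losses, this requirement rules out every improvement. They gave separate proofs for hard and for soft labels. We obtain both results from one chain of two inequalities, by letting the *difference* of the two weight vectors label the unlabeled objects. The proof uses no convexity, derivatives or auxiliary lemmas, and it carries over to multiple classes.

## 1 Introduction

Unlabeled data can make a classifier worse (Cozman and Cohen, 2006), which has prompted a search for methods that are guaranteed to do no harm. Such guarantees exist for likelihood-based classifiers (Loog, 2016), for least squares classification (Krijthe and Loog, 2017) and, under a low-density assumption, for support vector machines (Li and Zhou, 2015). The main result of Krijthe and Loog (2018), hereafter KL, shows how far this search can go without assumptions on the labels.

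### 1.1 Safety in the Worst Case

KL call a classifier safe if its risk on the labeled and unlabeled objects together never exceeds that of the supervised classifier, whatever the missing labels are. They prove that, for a decreasing loss, a safe classifier cannot be strictly better under any labeling.

Their Theorem 1 treats hard labels. It argues by contradiction, expands the difference in risk, and chooses each label through a case distinction on the signs of two loss differences. Their Theorem 2 treats soft labels, assuming also convexity, differentiability and a strictly convex supervised risk. Its proof introduces the set of all classifiers that are optimal for some soft labeling. One lemma solves a stationarity equation to place the supervised classifier in this set, and another derives the impossibility from that membership. These are the simplest proofs we know of.

### 1.2 The Use of Margins

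An unfavorable labeling can be written down without consulting the loss. Margins are linear in the weights, so the margin of the supervised classifier $\mathbf w_{\rm sup}$ minus that of a competitor $\mathbf w$ is the margin of a third classifier, $\mathbf w_{\rm sup}-\mathbf w$. Every classifier has nonnegative margins on its own predictions. If we use the predictions of this third classifier as labels, the competitor therefore gains on no unlabeled object.

### 1.3 Outline

Section 2 fixes notation. Section 3.1 contains the complete proof of both impossibility theorems, and nothing after it is needed for them. Section 3.2 recovers the additional information in the lemmas of KL, and Section 4 treats losses that also increase. Section 5 gives examples, and Section 6 sets out what the argument owes to earlier work.

## 2 Preliminaries

We are given objects $\mathbf x_1,\dots,\mathbf x_L\in\mathbb R^d$ with labels $y_j\in\{-1,+1\}$, and unlabeled objects $\mathbf u_1,\dots,\mathbf u_U\in\mathbb R^d$. A weight vector $\mathbf w$ predicts $\operatorname{sign}(\mathbf x^\top\mathbf w)$, where $\operatorname{sign}(0)=+1$. A loss $\phi:\mathbb R\to\mathbb R$ is *decreasing* if $a\le b$ implies $\phi(a)\ge\phi(b)$.

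### 2.1 Supervised and Semi-supervised Risk

With a regularization term $\lambda\Omega$, the supervised risk is

$$
R(\mathbf w)=\sum_{j=1}^L\phi(y_j\mathbf x_j^\top\mathbf w)+\lambda\Omega(\mathbf w),
$$

and $\mathbf w_{\rm sup}$ denotes a minimizer of $R$. For a *soft labeling* $\mathbf q\in[0,1]^U$, put

$$
R^{\rm semi}(\mathbf w,\mathbf q)=R(\mathbf w)+\sum_{i=1}^U\big[q_i\phi(\mathbf u_i^\top\mathbf w)+(1-q_i)\phi(-\mathbf u_i^\top\mathbf w)\big]
$$

and

$$
D(\mathbf w,\mathbf q)=R^{\rm semi}(\mathbf w,\mathbf q)-R^{\rm semi}(\mathbf w_{\rm sup},\mathbf q).
$$

The labeling is *hard* if $\mathbf q\in\{0,1\}^U$. It then corresponds to labels $z_i=2q_i-1$, and the $i$th bracket equals $\phi(z_i\mathbf u_i^\top\mathbf w)$.

## 3 Limits of Safe Learning

Following KL, we say that $\mathbf w$ is *safe for hard labelings* if $D(\mathbf w,\mathbf q)\le0$ for all $\mathbf q\in\{0,1\}^U$. It is *safe for soft labelings* if this holds for all $\mathbf q\in[0,1]^U$. The question is whether a safe $\mathbf w$ can have $D(\mathbf w,\mathbf q)<0$ for some $\mathbf q$.

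### 3.1 Hard and Soft Labelings

**Theorem 1.** *Let $\phi$ be decreasing and let $\mathbf w_{\rm sup}$ be the unique minimizer of $R$. If $\mathbf w$ is safe, for hard or for soft labelings, then $\mathbf w=\mathbf w_{\rm sup}$. In particular, $D(\mathbf w,\mathbf q)=0$ for every $\mathbf q\in[0,1]^U$.*

*Proof.* Take the labels $z_i=\operatorname{sign}\big(\mathbf u_i^\top(\mathbf w_{\rm sup}-\mathbf w)\big)$, so that $z_i\mathbf u_i^\top\mathbf w\le z_i\mathbf u_i^\top\mathbf w_{\rm sup}$. Either kind of safety applies to this labeling, and $\phi$ is decreasing, so

$$
0\;\ge\;R(\mathbf w)-R(\mathbf w_{\rm sup})+\sum_{i=1}^U\big[\phi(z_i\mathbf u_i^\top\mathbf w)-\phi(z_i\mathbf u_i^\top\mathbf w_{\rm sup})\big]\;\ge\;R(\mathbf w)-R(\mathbf w_{\rm sup}).\tag{1}
$$

Thus $\mathbf w$ minimizes $R$, and so $\mathbf w=\mathbf w_{\rm sup}$. $\square$

The hard case is Theorem 1 of KL. The soft case is their Theorem 2, without its assumptions that $\phi$ is convex, that $R$ is strictly convex, and that $\phi$ is differentiable at the points $\pm\mathbf u_i^\top\mathbf w_{\rm sup}$.

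**Remark 1.** KL note that uniqueness is unnecessary for the impossibility when $\phi$ is strictly decreasing. This also follows from (1). Its right-hand side is nonnegative, so $R(\mathbf w)=R(\mathbf w_{\rm sup})$ and every bracket vanishes. As $\phi$ is injective, $\mathbf u_i^\top\mathbf w=\mathbf u_i^\top\mathbf w_{\rm sup}$ for all $i$. Hence $D(\mathbf w,\mathbf q)=0$ for every $\mathbf q$.

**Remark 2.** The proof extends to $K$ classes and nonlinear scores $f_1,\dots,f_K$. Suppose the loss for label $y$ is a function of the margins $f_y-f_k$ that is decreasing in each of them. Give each unlabeled object the class $z$ predicted by $f^{\rm sup}-f$, that is, an index $k$ that maximizes $f_k^{\rm sup}-f_k$ at that object. Then $f_z-f_k\le f_z^{\rm sup}-f_k^{\rm sup}$ for all $k$. As in (1), every safe $f$ minimizes the supervised risk.

### 3.2 Beyond a Single Competitor

The labeling above depends on $\mathbf w$, which is all that the two theorems require. For convex losses, the lemmas of KL also provide one soft labeling that works against all competitors at once. Their construction can be checked directly with supporting lines.

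**Proposition 1.** *If $\phi$ is convex and decreasing, there is a $\mathbf q^*\in[0,1]^U$ such that $D(\mathbf w,\mathbf q^*)\ge R(\mathbf w)-R(\mathbf w_{\rm sup})$ for all $\mathbf w$.*

*Proof.* Fix $i$ and put $s=\mathbf u_i^\top\mathbf w_{\rm sup}$. Let $-a$ and $-b$ be slopes of supporting lines of $\phi$ at $s$ and $-s$. Since $\phi$ is decreasing, $a,b\ge0$, so some $q_i^*\in[0,1]$ satisfies $q_i^*a=(1-q_i^*)b$. For every $t$,

$$
q_i^*[\phi(t)-\phi(s)]+(1-q_i^*)[\phi(-t)-\phi(-s)]\;\ge\;\big[(1-q_i^*)b-q_i^*a\big](t-s)=0.
$$

Substitute $t=\mathbf u_i^\top\mathbf w$ and sum over $i$. $\square$

## 4 Possibilities for Safe Learning

If the loss rises for large margins, moving a large score towards zero lowers the loss under both labels. KL establish safe improvement in this regime through Sion's minimax theorem. It is enough to shrink the supervised solution.

**Proposition 2.** *Suppose that $\phi'(a)$ exists and $a\phi'(a)>0$ whenever $|a|>1$, and that $t\mapsto R(t\mathbf w_{\rm sup})$ is differentiable at $t=1$. Let $U\ge1$ and $|\mathbf u_i^\top\mathbf w_{\rm sup}|>1$ for all $i$. Then for all $t<1$ sufficiently close to $1$, we have $D(t\mathbf w_{\rm sup},\mathbf q)<0$ for every $\mathbf q\in[0,1]^U$.*

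*Proof.* Fix a hard labeling $\mathbf q$, with margins $m_i=z_i\mathbf u_i^\top\mathbf w_{\rm sup}$, and put $g(t)=D(t\mathbf w_{\rm sup},\mathbf q)$. Then $g(1)=0$. Because $R(t\mathbf w_{\rm sup})$ is minimal at $t=1$, we have $g'(1)=\sum_i m_i\phi'(m_i)>0$. So $g$ is negative on an interval just to the left of $1$. There are finitely many hard labelings, so one interval serves them all. Finally, $D$ is affine in $\mathbf q$, and each soft labeling is a convex combination of hard ones. $\square$

This is the counterpart of Theorem 3 of KL, and the sign computation is theirs. The strict sign of $\phi'$ below $-1$ and the differentiability of the supervised risk are not listed in their statement, but their proof uses both.

## 5 Examples

Theorem 1 applies to the logistic, exponential and hinge losses, including when an unlabeled object sits at the kink of the hinge. It applies equally to nonconvex losses such as the ramp loss. Remark 2 covers the softmax cross-entropy, $\log\sum_k e^{-(f_y-f_k)}$, and the multiclass hinge loss, $\max\{0,\,1-\min_{k\ne y}(f_y-f_k)\}$.

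The labeling in the proof is sometimes the only hard labeling that works. Take $d=1$, the hinge loss, one labeled object $(x,y)=(1,1)$ and the penalty $w^2$. Then $R(w)=\max(1-w,0)+w^2$ and $w_{\rm sup}=\tfrac12$. Consider the competitor $w=\tfrac14$, for which $R(w)-R(w_{\rm sup})=\tfrac1{16}$, and any unlabeled objects with $|u_i|\ge4$.

The difference classifier assigns the label $\operatorname{sign}(u_i)$, under which both classifiers have zero loss on $u_i$. Reversing that label lowers $D$ by $|u_i|/4\ge1$. The competitor therefore loses under the predictions of $w_{\rm sup}-w$ and wins under all the other $2^U-1$ hard labelings.

## 6 Discussion

The impossibility result is due to KL, and the closest earlier argument is their proof for hard labels. The idea of making every unlabeled term nonnegative and then invoking the optimality of $\mathbf w_{\rm sup}$ is theirs. Their case distinction selects the same labels as ours, except at objects where both loss differences vanish. The example in Section 5 shows that some such agreement is unavoidable. A referee of their paper also described their labeling informally in terms of margins (Anonymous, 2018).

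For hard labels alone, then, the simplification is modest: a formula that does not involve the loss replaces the case distinction, and the argument becomes direct. The larger saving is in the soft case. Since a classifier that is safe for soft labelings is safe for hard ones, that case needs no proof of its own. The constraint set, both lemmas, the stationarity equation and three hypotheses all drop out.

Recognizing the labels as the output of a classifier also shows that they are structured. They are the predictions of a member of the same linear class, and for a given pair of weight vectors they are the same for every decreasing loss. Theorem 1 therefore remains true if safety is demanded only for labelings of the unlabeled objects that some linear classifier produces. This does not conflict with the guarantee of Li and Zhou (2015), because $\mathbf w_{\rm sup}-\mathbf w$ need not be a low-density separator or fit the labeled data.

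## 7 Conclusion

Under the labels predicted by $\mathbf w_{\rm sup}-\mathbf w$, a competitor $\mathbf w$ has no larger margin than the supervised classifier on any unlabeled object. With a decreasing loss, it can then be safe only by minimizing the supervised risk itself. This one observation proves both impossibility theorems of Krijthe and Loog.
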